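# Lewis Weights Beyond Square-Root Acceleration via Hessian Learning and Two-Sided Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many exact leverage-score queries are needed to find the $\ell_p$-Lewis weights of an $m\times n$ matrix to relative error $\epsilon$ when $p\ge4$? Song [Son26] showed that $O(p\log(mp)+\sqrt p\log(1/\epsilon))$ suffice. We show that randomized algorithms can go polynomially below the accelerated rate $\sqrt p$. We give an algorithm that is always correct and whose expected number of queries is both $O(\sqrt p\log^{3/2}(mp)+(p\log(mp))^{3/8}\log(1/\epsilon))$ and $O(\min\{n,(np)^{1/4}\}\log^4(mp/\epsilon))$. For the first bound, we learn the entrywise nonnegative Hessian of the log-determinant and use it as a preconditioner. For the second, we extract signed linear measurements from leverage scores and build a Hessian sketch that survives large changes in the weights.

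## 1 Introduction

Lewis weights come from a change of density for subspaces of $L_p$ [Lew78] and are the $\ell_p$ counterpart of leverage scores. Cohen and Peng [CP15] used them for row sampling and computed them by a contraction when $p<4$. For larger $p$, Lee and Sidford [LS19] gave a high-precision method whose number of leverage-score computations grows polynomially with the dimension.

Fazel, Lee, Padmanabhan, and Sidford [FLPS22] removed this polynomial dependence at a cost cubic in $p$. Gribling, Sidford, and Zhang [GSZ26] made the cost quadratic. Padmanabhan [Pad26] proved that the plain fixed-point iteration has cost linear in $p$, and reports that Chen found this independently. Song [Son26] combined an $O(p\log(mp))$-round entrance phase with local acceleration, after which each digit costs $O(\sqrt p)$ rounds.

The local problem has condition number $O(p)$, so $\sqrt p$ rounds per digit is the best that the general theory of smooth convex minimization can promise [NY83]. We use the structure of the Hessian and of the oracle to do better.

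### 1.1 Our result

Table 1: Oracle rounds for $p\ge4$. The last two rows are expected values for a zero-error randomized algorithm.

| Year | Authors | Reference | Bound |
|---|---|---|---|
| 2022 | Fazel, Lee, Padmanabhan, and Sidford | [FLPS22] | $O(p^3\log(mp/\epsilon))$ |
| 2026 | Gribling, Sidford, and Zhang | [GSZ26] | $O(p^2\log(m/\epsilon))$ |
| 2026 | Padmanabhan | [Pad26] | $O(p\log(mp/\epsilon))$ |
| 2026 | Song | [Son26] | $O(p\log(mp)+\sqrt p\log(1/\epsilon))$ |
| 2027 | This paper | Theorem 1.1(a) | $O(\sqrt p\log^{3/2}(mp)+(p\log(mp))^{3/8}\log(1/\epsilon))$ |
| 2027 | This paper | Theorem 1.1(b) | $O(\min\{n,(np)^{1/4}\}\log^4(mp/\epsilon))$ |

**Theorem 1.1** (Main result, informal version of Theorem 4.3)**.** *Let $A\in\mathbb R^{m\times n}$ have rank $n$ and nonzero rows, let $p\ge4$, and let $0<\epsilon\le1$. There is a randomized algorithm whose output is always an $\epsilon$-estimate of the $\ell_p$-Lewis weights and whose expected number of exact leverage-score queries satisfies both bounds below.*

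*(a)* $O\big(\sqrt p\log^{3/2}(mp)+(p\log(mp))^{3/8}\log(1/\epsilon)\big)$.

*(b)* $O\big(\min\{n,(np)^{1/4}\}\log^4(mp/\epsilon)\big)$.

Part (a) lowers the two exponents of $p$ in [Son26] from $1$ and $1/2$ to $1/2$ and $3/8$. Part (b) brings the whole cost below $\sqrt p$ once $p/n$ exceeds a polylogarithmic factor. The formal bound is never worse than that of [Son26]. It also implies $O(p^2\log^3(mp)+\log(1/\epsilon))$, in which the cost per digit is an absolute constant.

The earlier algorithms in Table 1 are deterministic, whereas ours tosses coins. Like [Son26], we count only oracle rounds and make no claim about running time or noisy answers. For constant $\epsilon$ and $n\ge p$, our bound remains $\sqrt p$ up to logarithms.

## 2 Technique Overview

**Vector potential.** We minimize the regularized log-determinant used in [FLPS22, GSZ26, Son26]. Our iterations are instances of the accelerated scheme of Auslender and Teboulle [AT06] and Tseng [Tse08]. The gain comes from spending queries on a better proximal function. Karmarkar, O'Carroll, and Sidford [KOS26] similarly trade model building against iterations in matrix games.

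**Accelerated entrance.** We first need the weights up to a constant factor. The usual analysis of acceleration discards one Bregman divergence. Lemma 4.4 shows that this term controls the error of a step as long as no weight more than doubles, and Lemma 4.5 shows that none does.

**Hessian learning.** After diagonal scaling, the Hessian of the log-determinant has nonnegative entries and norm one. Lemma 4.6 learns it to spectral error $\eta$ with $O(\eta^{-2}\log^3m)$ queries, which reduces the local condition number to $O(1+\eta p)$. Recovering a structured matrix from few adaptive products is an idea of Jambulapati, Shiragur, and Sidford [JSS18]. Jambulapati, Li, and Tian [JLT25] applied it to the closely related Hessian for Forster transforms. We give a direct proof with the dependence on $\eta$ that we need. The box and the restarts follow [Son26].

**Two-sided sketching.** Lemma 4.8 simulates a signed product with $A(A^\top \operatorname{Diag}(v)A)^{-1}A^\top$ using two queries. We can therefore project all whitened rows to $k$ dimensions in $O(k)$ rounds. Two such projections give a Hessian model of rank up to $k^2$, with additive error about $1/k+n/k^2$ uniformly over a large set of weights. Balancing $k$ against $\sqrt{pn/k^2}$ gives $(np)^{1/4}$. Sketched Hessians appear in [PW17]. Our uniform bound combines Maurey's empirical method with the chaos inequality of Krahmer, Mendelson, and Rauhut [KMR14].

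**Output recovery.** A small objective gap gives coordinatewise accuracy, as in [Son26]. One query evaluates a duality gap, so unsuccessful random trials can be detected and repeated.

## 3 Preliminaries

The matrix $A$ has rank $n$ and nonzero rows $a_i^\top$. We assume $m\ge2$, since the only weight is $1$ when $m=1$. Operations and inequalities on vectors act coordinatewise. The letters $c,C$ denote positive absolute constants that may change between occurrences. Put
$$L:=\log(mp),\qquad B:=\log(1/\epsilon),\qquad \mathcal L:=L+B.$$
*With high probability* means with failure probability at most $e^{-C\mathcal L}$, where $C$ can be made as large as desired. The Bregman divergence of $g$ is
$$D_g(x,y):=g(x)-g(y)-\langle\nabla g(y),x-y\rangle=\int_0^1(1-t)\nabla^2g(y+t(x-y))[x-y,x-y]\,\mathrm dt.$$

**Definition 3.1** (Lewis weights and estimates)**.** *Let $N(v):=A^\top\operatorname{Diag}(v)A$. For $v>0$, let $Q(v):=AN(v)^{-1}A^\top$ and $q_i(v):=Q_{ii}(v)$. The $\ell_p$-Lewis weights form the unique vector $\sigma>0$ with $\sigma^{2/p}=q(\sigma^{1-2/p})$. An $\epsilon$-estimate is a positive vector between $(1-\epsilon)\sigma$ and $(1+\epsilon)\sigma$.*

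**Definition 3.2** (Oracle model)**.** *The algorithm knows $m,n,p,\epsilon$. In one round it submits $v>0$ and receives the exact leverage scores $(v_iq_i(v))_{i=1}^m$, and hence $q(v)$. It has no other access to $A$. Exact field operations, powers, logarithms, comparisons, rounding, and fair coin tosses are free.*

Apart from the coins, this is the model of [Son26]. A point $z$ of a convex set $\Omega$ is *$\xi$-stationary* for $g$ if $\langle\nabla g(z),z'-z\rangle\ge-\xi$ for all $z'\in\Omega$. Suppose that $\Omega$ is a known compact semialgebraic convex set with nonempty interior, that $\nabla g$ is continuous and computable, and that $\xi>0$. Then such a point can be found for free: enumerate the rational points of $\Omega$ and test each by Tarski's decision procedure. The search ends because every point of $\Omega$ close enough to a minimizer passes.

A *sign matrix* is a $k\times m$ matrix with independent uniform entries $\pm k^{-1/2}$. We use the following known results.

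**Fact 3.3** ([Ach03]; [Ver12, Theorem 5.39])**.** *Let $G$ be a sign matrix.*

*(a) For fixed $x,y$ and $0<t\le1$, we have $|\langle Gx,Gy\rangle-\langle x,y\rangle|\le t\|x\|\|y\|$ except with probability $4e^{-ckt^2}$.*

*(b) For a fixed $n$-dimensional subspace, all its unit vectors $x$ satisfy $|\|Gx\|-1|\le(C\sqrt n+t)/\sqrt k$ except with probability $2e^{-ct^2}$.*

**Fact 3.4** ([Tro15, Corollary 6.2.1])**.** *Let $Y$ be a random matrix with at most $m$ rows and columns. Suppose that $\|Y\|_{\rm op}\le R$, $\mathbb EYY^\top\preceq VI$, and $\mathbb EY^\top Y\preceq VI$. The average $\bar Y$ of $s$ independent copies satisfies $\mathbb E\|\bar Y-\mathbb EY\|_{\rm op}\le C(\sqrt{V\log(m)/s}+R\log(m)/s)$.*

**Fact 3.5** ([KMR14, Theorem 1.4 and Eq. (2.1)])**.** *Let $\mathcal A=-\mathcal A$ be a set of matrices with Frobenius norms at most $R$ and operator norms at most $r$. Let $\mathcal N(u)$ be its covering number at radius $u$ in operator norm, and let $\mathcal I\ge\int_0^r\sqrt{\log\mathcal N(u)}\,\mathrm du$. For a uniform $\pm1$ vector $g$ and $t>0$,*
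$$\sup_{X\in\mathcal A}\big|\|Xg\|^2-\|X\|_F^2\big|\le C(R\mathcal I+\mathcal I^2)+t$$
*except with probability $2\exp(-c\min\{t^2/(r^2(R+\mathcal I)^2),\,t/r^2\})$.*

**Fact 3.6** ([Son26, Theorem 4.4])**.** *For $p\ge4$, an $\epsilon$-estimate can be computed deterministically in $O(p\log(mp)+\sqrt p\log(1/\epsilon))$ rounds.*

## 4 Hessian learning and two-sided sketching

Subsection 4.1 sets up the potential, and Subsection 4.2 derives the main theorem from the later lemmas. Subsections 4.3 and 4.4 give the first bound, Subsections 4.5 and 4.6 give the second, and Subsection 4.7 certifies the output.

### 4.1 Vector formulation and accelerated epochs

**Definition 4.1** (Potential)**.** *Let $\alpha:=2/(p-2)\in(0,1]$ and $v_*:=\sigma^{1-2/p}$. Define*
$$f(v):=-\log\det N(v),\quad h(v):=\frac1{1+\alpha}\sum_iv_i^{1+\alpha},\quad F:=f+h,\quad\Gamma(v):=F(v)-F(v_*).$$
*The target gap is $\Gamma_\epsilon:=(\epsilon^2/(192np^2))^2$.*

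We have $\nabla f=-q$, and each $q_i$ is convex, nonincreasing, and homogeneous of degree $-1$. The entries of $\sigma=v_*^{1+\alpha}$ are leverage scores, so they are at most one and sum to $n$. Since $q(v_*)=v_*^\alpha$, the point $v_*$ minimizes $F$, and
$$\Gamma(v)=D_f(v,v_*)+D_h(v,v_*).\tag{1}$$

Write $\|d\|_v^2:=\nabla^2f(v)[d,d]=\operatorname{tr}[(N(v)^{-1}N(d))^2]$. For symmetric $X$, the quantity $\operatorname{tr}[MXMX]$ is monotone in $M\succeq0$. Hence, for $\lambda>0$,
$$N(u)\succeq\lambda N(v)\quad\Longrightarrow\quad\|d\|_u\le\|d\|_v/\lambda.\tag{2}$$

Let $\psi(t):=t-\log(1+t)$. Then $D_f(u,v)=\operatorname{tr}\psi(N(v)^{-1/2}N(u-v)N(v)^{-1/2})$. For $0<\delta\le1/2$ we have $\psi(\pm\delta)\ge\delta^2/3$. By Eq. (1), $\Gamma(v)\le\delta^2/4$ therefore implies
$$(1-\delta)N(v_*)\preceq N(v)\preceq(1+\delta)N(v_*),\qquad e^{-2\delta}\le q(v)/q(v_*)\le e^{2\delta}.\tag{3}$$

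If $|d|\le v$, then $X:=N(v)^{-1/2}N(d)N(v)^{-1/2}$ has norm at most one. Put $\dot Q:=Q(v)\operatorname{Diag}(d)Q(v)$. Expanding $(I+tX)^{-1}$ for $0<t\le1/2$ gives
$$|\dot Q_{ij}|\le\sqrt{q_i(v)q_j(v)},\qquad|Q_{ij}(v+td)-Q_{ij}(v)+t\dot Q_{ij}|\le2t^2\sqrt{q_i(v)q_j(v)}.\tag{4}$$
The diagonal of $\dot Q$ is $\nabla^2f(v)d$. So once $q(v)$ is known, one round gives a Hessian-vector product to any prescribed accuracy.

The next lemma is the standard estimate of [AT06, Tse08], with a tolerance in the proximal step.

**Lemma 4.2** (Accelerated epoch)**.** *Let $\Omega\subset\mathbb R^m_{>0}$ be a known compact semialgebraic convex set with nonempty interior. Let $\omega$ be a known smooth convex function such that*
$$D_f((1-\theta)x+\theta z',(1-\theta)x+\theta z)\le\theta^2D_\omega(z',z)\qquad(x,z,z'\in\Omega,\ 0\le\theta\le1).\tag{5}$$
*Given $x_0\in\Omega$ and $\xi>0$, in $T$ rounds we can find $x_T\in\Omega$ with $F(x_T)\le F(u)+4D_\omega(u,x_0)/T^2+\xi$ for all $u\in\Omega$.*

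*Proof.* Set $z_0:=x_0$ and $\theta_0:=1$, and define $\theta_{t+1}>0$ by $\theta_{t+1}^2=(1-\theta_{t+1})\theta_t^2$. Then $\theta_t\le2/(t+2)$. At step $t$, query $y_t:=(1-\theta_t)x_t+\theta_tz_t$ and let $l_t$ be the linearization of $f$ at $y_t$. Take a $\xi$-stationary point $z_{t+1}$ of $l_t+h+\theta_tD_\omega(\cdot,z_t)$, and set $x_{t+1}:=(1-\theta_t)x_t+\theta_tz_{t+1}$. Convexity and Eq. (5) give
$$F(x_{t+1})\le(1-\theta_t)F(x_t)+\theta_t\big[l_t(z_{t+1})+h(z_{t+1})+\theta_tD_\omega(z_{t+1},z_t)\big].$$
By stationarity and the three-point identity, the bracket is at most $F(u)+\xi+\theta_t(D_\omega(u,z_t)-D_\omega(u,z_{t+1}))$. Subtract $F(u)+\xi$ from both sides, divide by $\theta_t^2$, and telescope. □

### 4.2 Main algorithm and theorem

Define
$$T_1:=L\min\{p,\sqrt{pL}\}+\min\{\sqrt pB,\ p^{2/5}L^{3/5}B^{4/5}\}+B,\qquad T_2:=\min\{n,(np)^{1/4}\}\mathcal L^4.$$

**Algorithm 1** CertifiedLewisWeights

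1. If $T_1\le T_2$, obtain $x$ from Algorithm 3. Otherwise obtain it from Algorithm 4. Start again if any step is undefined.
2. Query $q(x)$ and compute $\operatorname{Cert}(x):=h(x)+\frac2p\sum_iq_i(x)^{p/2}-n$.
3. If $\operatorname{Cert}(x)\le\epsilon^2/(16p^2)$, return $q(x)^{p/2}$. Otherwise start again.

**Theorem 4.3** (Main result, formal version of Theorem 1.1)**.** *Let $p\ge4$ and $0<\epsilon\le1$. In the model of Definition 3.2, every output of Algorithm 1 is an $\epsilon$-estimate of $\sigma$, and the expected number of rounds is $O(\min\{T_1,T_2\})$.*

*Proof.* By Lemmas 4.7 and 4.11, a trial uses $O(\min\{T_1,T_2\})$ rounds and achieves $\Gamma(x)\le\Gamma_\epsilon$ with probability at least $1/2$. By Lemma 4.12, every such $x$ is accepted, and every accepted $x$ gives an $\epsilon$-estimate. The expected number of trials is at most two. □

Theorem 1.1(a) and the bound $O(p^2L^3+B)$ follow by the weighted AM–GM inequality, because
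$$p^{2/5}L^{3/5}B^{4/5}=(\sqrt pL^{3/2})^{1/5}\big((pL)^{3/8}B\big)^{4/5}=(p^2L^3)^{1/5}B^{4/5}.$$

### 4.3 Accelerated entrance

Far from the optimum, $z$ may be much larger than $x$. The next lemma replaces Eq. (5) in that situation.

**Lemma 4.4** (Error of one step)**.** *Let $0<\theta\le1/2$, $x\ge\theta z>0$, and $0\le z^+\le2z$. Put $y:=(1-\theta)x+\theta z$ and $x^+:=(1-\theta)x+\theta z^+$. Then*
$$D_f(x^+,y)\le(1-\theta)D_f(x,y)+2\theta^2\sum_iq_i(y)\frac{(z_i^+-z_i)^2}{z_i}.$$

*Proof.* Change basis so that $N(y)=I$. Let $Z:=\theta N(z)$ and $R:=\theta N(z^+-z)$. Since $y\ge(2-\theta)\theta z$, we have $Z\preceq\frac23I$. Also $-Z\preceq R\preceq Z$, so $R=Z^{1/2}UZ^{1/2}$ with $U$ symmetric and $\|U\|_{\rm op}\le1$. For $0\le t\le1$ and $W_t:=Z(I-tZ)^{-1}$,
$$\operatorname{tr}[((I+tR)^{-1}R)^2]\le\operatorname{tr}[((I-tZ)^{-1}R)^2]=\operatorname{tr}[(W_tU)^2]\le\operatorname{tr}[W_t^2U^2].$$
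The first step is the monotonicity used for Eq. (2), and the last is Cauchy–Schwarz. Integrating against $1-t$ gives $D_f(x^+,y)\le\operatorname{tr}[\psi(-Z)U^2]$.

Let $\chi(s):=(1-\theta)\psi(\frac{\theta-s}{1-\theta})\ge0$, so that $\operatorname{tr}\chi(Z)=(1-\theta)D_f(x,y)$. For $0\le s\le2/3$,
$$\psi(-s)-\chi(s)=-\theta\log(1-s)-\theta-(1-\theta)\log(1-\theta)\le-\theta\log(1-s)\le2\theta s.$$
Therefore $D_f(x^+,y)\le\operatorname{tr}\chi(Z)+2\theta\operatorname{tr}[ZU^2]$.

Finally, let $V:=\theta N((z^+-z)^2/z)$. The block matrix $\begin{pmatrix}Z&R\\R&V\end{pmatrix}$ is a sum of $m$ positive semidefinite matrices. Its Schur complement gives $\operatorname{tr}[ZU^2]=\operatorname{tr}[RZ^{-1}R]\le\operatorname{tr}V$, which proves the claim. □

**Algorithm 2** Entrance$(p,\rho)$

1. Set $\zeta:=\rho^2/(8mp^2)$, $H:=\log(1/\zeta)$, $\Delta:=12\sqrt{\alpha H}$, $\theta:=\alpha/(5\Delta)$, and $T:=\lceil H/\theta\rceil$.
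2. If $\Delta>1/3$, compute a $(\rho/2)$-estimate $\widehat w$ by Fact 3.6 and return $\widehat w^{1-2/p}$.
3. Set $x_0:=z_0:=\mathbf 1$. For $t=0,\dots,T-1$, set
$$y_t:=(1-\theta)x_t+\theta z_t,\quad z_{t+1}^\alpha:=\max\{\zeta^\alpha,(1-\theta)z_t^\alpha+\theta q(y_t)\},\quad x_{t+1}:=(1-\theta)x_t+\theta z_{t+1}.$$
4. Return $q(x_T)^{1/\alpha}$.

**Lemma 4.5** (Guarantee for Algorithm 2)**.** *For $0<\rho\le1/2$, the output $u$ satisfies $e^{-\rho}\le u/v_*\le e^\rho$. The number of rounds is $O(H\min\{p,\sqrt{pH}\})$, where $H=O(\log(mp/\rho))$.*

*Proof.* If $\Delta>1/3$, then $p=O(H)$ and Fact 3.6 gives the claim. Assume $\Delta\le1/3$. Then $H=O(p)$ and $T=O(\sqrt pH^{3/2})$, so the round bound holds. Note that $\theta=\Delta/(720H)$ and $32\theta^2\le\alpha$.

Let $\bar v:=\max\{v_*,\zeta\}$, so that $0\le\Gamma(\bar v)\le m\zeta$. Define $E_t:=F(x_t)-F(\bar v)+D_h(\bar v,z_t)$. Since $\bar v\le\mathbf 1$, we have $f(\mathbf 1)\le f(\bar v)$ and $E_0\le\langle\mathbf 1,\mathbf 1-\bar v\rangle\le m$.

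The point $z_{t+1}$ minimizes $\theta(h(z)-\langle q(y_t),z\rangle)+(1-\theta)D_h(z,z_t)$ over $z\ge\zeta$. This objective differs from $h$ by an affine function. With $l_t$ the linearization of $f$ at $y_t$, it follows that
$$\theta(l_t+h)(z_{t+1})+(1-\theta)D_h(z_{t+1},z_t)+D_h(\bar v,z_{t+1})\le\theta F(\bar v)+(1-\theta)D_h(\bar v,z_t).$$
Also $f(x_{t+1})=(1-\theta)(f(x_t)-D_f(x_t,y_t))+\theta l_t(z_{t+1})+D_f(x_{t+1},y_t)$. Together with convexity of $h$, these give
$$E_{t+1}\le(1-\theta)E_t+D_f(x_{t+1},y_t)-(1-\theta)\big(D_f(x_t,y_t)+D_h(z_{t+1},z_t)\big).\tag{6}$$

Whenever $E_t\le m$, we have $D_h(\bar v,z_t)\le2m$. Coordinate $i$ contributes $\int_{\bar v_i}^{z_{t,i}}\alpha(s-\bar v_i)s^{\alpha-1}\mathrm ds\ge\alpha(z_{t,i}-2)/2$ to this divergence. Hence $\zeta\le z_t\le2mp\le1/\zeta$, and
$$|z_t^\alpha-1|\le2\alpha H\le\Delta/4.\tag{7}$$

We prove by induction on $t$ that $E_{t+1}\le(1-\theta)^{t+1}m$ and $q(x_t)\le1+\Delta$.

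**The potential decreases.** We have $q(x_0)\le1$, $x_t\ge(1-\theta)x_{t-1}$, and $y_t\ge(1-\theta)x_t$. The induction hypothesis gives $q(y_t)\le(1+\Delta)/(1-\theta)^2\le1+2\Delta$. By Eq. (7), $q(y_t)\le(1+3\Delta)z_t^\alpha\le2z_t^\alpha$. Thus $z_{t+1}\le e^{3\theta\Delta/\alpha}z_t\le2z_t$.

Put $\Sigma:=\sum_iz_{t,i}^{\alpha-1}(z_{t+1,i}-z_{t,i})^2$. Since $x_t\ge\theta z_t$, Lemma 4.4 gives $D_f(x_{t+1},y_t)-(1-\theta)D_f(x_t,y_t)\le4\theta^2\Sigma$. The integral formula gives $D_h(z_{t+1},z_t)\ge\alpha\Sigma/4$. So Eq. (6) yields $E_{t+1}\le(1-\theta)E_t$, and Eq. (7) also holds at time $t+1$.

**The scores stay bounded.** Fix $i$, write $r_s:=q_i(x_s)$, and suppose that $r_t>1+\Delta$. Let $J:=\lfloor\Delta/(4\theta)\rfloor\ge\Delta/(8\theta)$. For $0\le j\le\min\{J,t\}$,
$$r_{t-j}\ge(1-\theta)^jr_t\ge1+\Delta/2.$$
Since $r_0\le1$, this forces $t>J$. For $s\ge1$ we have $(2-\theta)x_s=y_s+(1-\theta)x_{s-1}$, so convexity gives $q_i(y_s)\ge r_s+(1-\theta)(r_s-r_{s-1})$. Sum over $t-J<s\le t$ and use $r_t>1+\Delta\ge r_{t-J}$ to get $\sum_sq_i(y_s)\ge J(1+\Delta/2)$. The update rule and Eq. (7) now imply
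$$z_{t+1,i}^\alpha-z_{t-J+1,i}^\alpha\ge\theta J\Delta/4\ge\Delta^2/32>4\alpha H.$$
This contradicts Eq. (7) and completes the induction.

Hence $\Gamma(x_T)\le2m\zeta=(\rho/p)^2/4$. Eq. (3) with $\delta=\rho/p$ finishes the proof. □

### 4.4 Hessian learning

Let $\mathcal C$ be the convex set of symmetric, entrywise nonnegative $m\times m$ matrices of operator norm at most one. The next lemma learns a member of $\mathcal C$ by descending on a Schatten norm of the error. Because of nonnegativity, an entrywise estimate of the gradient is enough.

**Lemma 4.6** (Learning a nonnegative matrix)**.** *Let $S\in\mathcal C$ and $0<\eta\le1$. Suppose that products $Sx$ can be obtained to any prescribed accuracy. Using $O(\eta^{-2}\log^3m)$ products, we can find a symmetric $\widehat S$ such that $\|S-\widehat S\|_{\rm op}\le\eta$ with probability at least $1/2$.*

*Proof.* Let $\nu:=2\lceil\log m\rceil$ and let $\|\cdot\|_{(\nu)}$ be the Schatten $\nu$-norm. Note that $m^{1/\nu}\le2$. We maintain $\widehat S\in\mathcal C$ and a number $r$ such that $E:=S-\widehat S$ satisfies $\|E\|_{(\nu)}\le r$. We start with $\widehat S=0$ and $r=2$, and repeat the following step until $r\le\eta$.

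Put $U:=E^{\nu/2}$, $V:=E^{\nu/2-1}$, and $Y:=UV=E^{\nu-1}$. Draw a sign matrix $G$ with $k:=\lceil C\log(m)/(\eta r)\rceil$ rows. By Fact 3.3(a), except with probability $4m^2e^{-ckr^2}$,
$$|(UG^\top GV-Y)_{ij}|\le\frac r{200}\|U_i\|\|V_j\|\qquad\text{for all }i,j,$$
where $U_i,V_j$ denote rows. Every $M\in\mathcal C$ is nonnegative and has norm at most one, so
$$|\langle UG^\top GV-Y,M\rangle|\le\frac r{200}\sum_{i,j}M_{ij}\|U_i\|\|V_j\|\le\frac r{200}\|U\|_F\|V\|_F\le\frac{r^\nu}{100}.$$
The last step uses $\|U\|_F\le r^{\nu/2}$ and $\|V\|_F\le m^{1/\nu}r^{\nu/2-1}$.

Computing $UG^\top$ and $VG^\top$ takes $\nu k/2$ products. Since $\|E\|_{\rm op}\le2$, the accumulated error is at most a known multiple of the tolerance. We can therefore obtain $\widetilde Y$ with $|\langle\widetilde Y-Y,M\rangle|\le r^\nu/50$ for all $M\in\mathcal C$.

Maximize $\langle\widetilde Y,M\rangle$, to within $r^\nu/50$, over $M\in\mathcal C$ with $\|M-\widehat S\|_{(\nu)}\le r$. The matrix $S$ is feasible, so $X:=M-\widehat S$ satisfies $\langle Y,X\rangle\ge\operatorname{tr}E^\nu-0.06r^\nu$. Replace $\widehat S$ by $\widehat S+X/(2\nu)\in\mathcal C$. Expand the $\nu$th power of the new error, and apply Hölder's inequality to each term with at least two factors $X$:
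$$\operatorname{tr}\Big(E-\frac X{2\nu}\Big)^\nu\le\operatorname{tr}E^\nu-\frac12\langle Y,X\rangle+\Big(e^{1/2}-\frac32\Big)r^\nu\le\frac34r^\nu.$$
We may thus replace $r$ by $(3/4)^{1/\nu}r$.

Each dyadic range of $r$ contains $O(\nu)$ steps. The number of products is therefore $O(\nu^2\eta^{-2}\log m)$. The failure probabilities sum to at most $O(\nu m^2)\sum_{j\ge0}m^{-cC2^j}$, which is below $1/2$ for large $C$. □

For $u>0$, let $K:=\operatorname{Diag}(\sqrt{q(u)/u})$ and $S:=K^{-1}\nabla^2f(u)K^{-1}$. The Hessian has entries $Q_{ij}(u)^2\ge0$ and maps $u$ to $q(u)$. Thus $S$ fixes the positive vector $Ku$, and the Perron–Frobenius theorem gives $S\in\mathcal C$. By Eq. (4), each product with $S$ costs one round.

**Algorithm 3** LearnedHessian

1. Set $u:=\text{Entrance}(p,1/2)$ and $\Omega:=\{v:u/2\le v\le2u\}$. Query $q(u)$.
2. If $\sqrt pB\le L^3$, set $\eta:=1$ and $\widehat S:=0$. Otherwise set $\eta:=(L^3/(\sqrt pB))^{2/5}$ and compute $\widehat S$ by Lemma 4.6.
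3. Starting from $u$, run $\lceil C\mathcal L\rceil$ consecutive epochs of Lemma 4.2 with $\omega(z):=2z^\top K(\widehat S+\eta I)Kz$, $T:=\lceil16\sqrt{1+\eta p}\rceil$, and $\xi:=\Gamma_\epsilon/4$. Return the last point.

**Lemma 4.7** (Guarantee for Algorithm 3)**.** *Algorithm 3 uses $O(T_1)$ rounds. With probability at least $1/2$, its output $x$ satisfies $\Gamma(x)\le\Gamma_\epsilon$.*

*Proof.* With probability at least $1/2$, we have $S\preceq\widehat S+\eta I\preceq S+2\eta I$. In that case, for $d=z'-z$,
$$2\|d\|_u^2\le D_\omega(z',z)\le2\|d\|_u^2+4\eta\|Kd\|^2.$$
Eq. (2) gives $\frac12\|d\|_u\le\|d\|_v\le2\|d\|_u$ for $v\in\Omega$, so Eq. (5) holds.

By Lemma 4.5, $v_*\in\Omega$ and $q(u)\le2v_*^\alpha\le4u^\alpha$. Hence $\nabla^2h(v)\succeq\alpha K^2/8$ on $\Omega$. For $x\in\Omega$, the integral formula and Eq. (1) give
$$D_\omega(v_*,x)\le16D_f(x,v_*)+\frac{64\eta}\alpha D_h(x,v_*)\le32(1+\eta p)\Gamma(x).$$
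An epoch therefore turns a gap $\Gamma$ into at most $\Gamma/2+\Gamma_\epsilon/4$. Since $\Gamma(u)=O(n)$, the final gap is at most $\Gamma_\epsilon$.

The entrance costs $O(L\min\{p,\sqrt{pL}\})$ rounds, and the epochs cost $O(\sqrt pL+\sqrt{\eta p}B+B)$. When $\eta<1$, learning costs $O(\eta^{-2}L^3)$, and $\eta^{-2}L^3=\sqrt{\eta p}B$. In both cases of step 2, $\sqrt{\eta p}B$ equals the second minimum in $T_1$. □

### 4.5 Signed products

Changing the sign of a row of $A$ affects neither the oracle nor the Lewis weights. The next lemma shows that, up to such changes, the oracle can multiply by $Q(v)$.

**Lemma 4.8** (Products with $Q$)**.** *Given $x>0$, there is an $O(\log m)$-round randomized procedure that selects $v$ with $x\le v\le2x$ and has the following property with high probability. For one fixed choice of row signs, any product $Q(v)g$ can then be computed to any prescribed accuracy in two rounds.*

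*Proof.* Write $i\sim j$ if the rational function $Q_{ij}(\cdot)$ is not identically zero. This relation is reflexive and symmetric. The identity $\partial Q_{il}/\partial v_j=-Q_{ij}Q_{jl}$ shows that it is transitive, and that the block of $Q$ on a class depends only on the weights in that class.

The polynomial $Q_{ij}(v)\det N(v)$ has degree less than $n$. Choose each $v_i$ uniformly from a sufficiently fine grid in $[x_i,2x_i]$. By the Schwartz–Zippel lemma, with high probability $Q_{ij}(v)\ne0$ whenever $i\sim j$. The derivative identity then shows that, for any set $J$ of rows, $q_i(v+\mathbf 1_J)<q_i(v)$ exactly when the class of $i$ meets $J$.

Let $o(i)$ be the smallest index in the class of $i$. We determine all $o(i)$ simultaneously, one binary digit per round. Let $J$ consist of those $j$ whose expansion begins with the known prefix of $o(j)$ followed by $0$. The next digit of $o(i)$ is $0$ exactly when the class of $i$ meets $J$.

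Choose the row signs so that $\pi_i:=Q_{i,o(i)}(v)>0$, and let $J_0$ be the set of all indices $o(i)$. For every $v'>0$, the Sherman–Morrison formula in each block gives
$$Q_{i,o(i)}(v')^2=(1+q_{o(i)}(v'))\big(q_i(v')-q_i(v'+\mathbf 1_{J_0})\big).$$
So two rounds reveal all $|Q_{i,o(i)}(v')|$. Taking $v'=v$ reveals $\pi$.

Given $g$, rescale it so that $d:=g/\pi$ satisfies $|d|\le v$. In Eq. (4) we then have $\dot Q_{i,o(i)}=(Q(v)g)_i$. For all $t$ below a computable threshold, Eq. (4) shows that $Q_{i,o(i)}(v+td)>0$, so two rounds determine these values. The quotient $(\pi_i-Q_{i,o(i)}(v+td))/t$ differs from $(Q(v)g)_i$ by at most $2t\max_jq_j(v)$. □

### 4.6 Two-sided sketching

The iterates will depend on the sketch. We therefore need a bound that holds for all directions and all admissible weights at once.

**Lemma 4.9** (Uniform sketching)**.** *Fix $\Lambda>0$, vectors $e_1,\dots,e_m\in\mathbb R^m$, and vectors $b_1,\dots,b_m$ in a Euclidean space, all of norm at most $2$. Call $w>0$ light if $\sum_iw_ie_ie_i^\top\preceq\Lambda I$ and $\sum_iw_ib_ib_i^\top\preceq\Lambda I$. Write $X(d):=\sum_id_ie_ib_i^\top$. With high probability, a sign matrix $G$ with $k$ rows satisfies*
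$$\|X(d)\|_F\le2\|GX(d)\|_F+C\mathcal L^{5/2}\sqrt{\Lambda/k}\,\Big(\sum_i\frac{d_i^2}{w_i}\Big)^{1/2}$$
*for all $d\in\mathbb R^m$ and all light $w$.*

*Proof.* We may assume that the $b_i$ lie in dimension at most $m$. Let $\mathcal X$ be the set of all $X(d)$ such that $\sum_id_i^2/w_i\le1$ for some light $w$. By Cauchy–Schwarz, its elements have operator norm at most $2\sqrt\Lambda$. We bound its covering numbers $\mathcal N(u)$ in that norm.

Fix such $d,w$ and an integer $s\ge1$. The indices with $|d_i|\le w_i/\sqrt{s\Lambda}$ contribute a matrix of norm at most $\sqrt{\Lambda/s}$, again by Cauchy–Schwarz. For each other index $i$, let $Y$ take the value $(w_i/d_i)e_ib_i^\top$ with probability $d_i^2/w_i$, and let $Y=0$ with the remaining probability. Then $\mathbb EY$ is the contribution of these indices, and
$$\|Y\|_{\rm op}\le4\sqrt{s\Lambda},\qquad\mathbb EYY^\top\preceq4\Lambda I,\qquad\mathbb EY^\top Y\preceq4\Lambda I.$$
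By Fact 3.4, $X(d)$ is within $C\mathcal L\sqrt{\Lambda/s}$ of an average of $s$ matrices $\lambda e_ib_i^\top$ with $|\lambda|\le\sqrt{s\Lambda}$. Rounding each $\lambda$ to a multiple of $\sqrt{\Lambda/s}$ changes only the constant and leaves at most $(3ms)^s$ averages. Hence
$$\log\mathcal N(u)\le C\mathcal L^3\Lambda/u^2\qquad\text{for }\sqrt\Lambda/m\le u\le2\sqrt\Lambda.$$
The set $\mathcal X$ spans at most $m$ dimensions, so for smaller $u$ the volume bound gives $\log\mathcal N(u)\le m\log(C\sqrt\Lambda/u)$. The entropy integral of $\mathcal X$, and of each subset, is thus at most $C\mathcal L^{5/2}\sqrt\Lambda$.

Let $R:=C_1\mathcal L^{5/2}\sqrt{\Lambda/k}$ with $C_1$ large. Apply Fact 3.5 to
$$\{k^{-1/2}I_k\otimes X^\top:X\in\mathcal X,\ \|X\|_F=R\},$$
with $g$ listing the signs of $G$. Here $r=2\sqrt{\Lambda/k}$ and $\mathcal I=C\mathcal L^{5/2}\sqrt{\Lambda/k}$, and we take $t=R^2/2$. With high probability, $\|GX\|_F^2\ge R^2/4$ for all these $X$. Since $\mathcal X$ is closed under scaling toward zero, every $X\in\mathcal X$ has $\|X\|_F\le\max\{R,2\|GX\|_F\}$. Homogeneity in $d$ gives the claim. □

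The next lemma uses this bound three times: once to show that the weights in a known set are light, and once for each side of the Hessian.

**Lemma 4.10** (Sketched epoch)**.** *Suppose that $m^\alpha\le2$. Given $x>0$ and $\bar\Gamma>0$ with $\Gamma(x)\le\bar\Gamma\le1/64$, we can find $x^+$ such that $\Gamma(x^+)\le3\bar\Gamma/4$ with high probability, using $O(\min\{n+\mathcal L,(np)^{1/4}\mathcal L^3\})$ rounds.*

*Proof.* **The sketches.** Eq. (3) gives $\frac34N(v_*)\preceq N(x)\preceq\frac54N(v_*)$. It follows that $h(x)\le h(v_*)+\bar\Gamma+n\log\frac54\le\frac54n$. Since $t\le2t^{1+\alpha}+1/m$ for $t\ge0$, both $x$ and $v_*$ have coordinate sum at most $6n$.

Choose $v$ by Lemma 4.8, and let $e_i$ be the $i$th column of $\operatorname{Diag}(v)^{1/2}Q(v)$. These vectors have Gram matrix $Q(v)$ and span $n$ dimensions. Moreover,
$$\|e_i\|^2\le\tfrac43,\qquad\Big\|\sum_id_ie_ie_i^\top\Big\|_F=\|d\|_v,\qquad\sum_iz_ie_ie_i^\top\preceq\tfrac43I\quad\text{for }z\in\{x,v_*\}.$$

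Set $k:=\lceil C(np)^{1/4}\mathcal L^3\rceil$ and $\kappa:=\mathcal L^{10}n/k^2$ if this $k$ is at most $n$. Otherwise set $k:=\lceil C(n+\mathcal L)\rceil$ and $\kappa:=1/p$. Draw independent sign matrices $G,G'$ with $k$ rows, and put
$$b_i:=Ge_i,\qquad b_i':=G'e_i,\qquad W(d):=\sum_id_ib_i'b_i^\top.$$
Since $\langle g,e_i\rangle=(Q(v)\operatorname{Diag}(v)^{1/2}g)_i$, Lemma 4.8 gives arbitrarily accurate approximations $\widehat b_i,\widehat b_i'$ in $4k$ rounds. Let $\widehat W$ be the corresponding approximation of $W$.

Let $\bar x:=(x+v_*)/2$, $\bar d:=\bar x-x$, and $\Lambda_0:=C(1+n/k)$. By Fact 3.3, with high probability,
$$\|b_i\|,\|b_i'\|\le2,\qquad\sum_iz_ib_ib_i^\top\preceq(\Lambda_0-1)I\ \text{ for }z\in\{x,v_*\},\qquad\|W(\bar d)\|_F\le4\|\bar d\|_v.\tag{8}$$
For the last bound, note that $\bar d$ does not depend on $G$ or $G'$. Apply Fact 3.3(a) to the singular vectors of the matrix being sketched, first for $G$ and then for $G'$.

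Choose the tolerance so that $6n\|\widehat b_i\widehat b_i^\top-b_ib_i^\top\|_{\rm op}\le1$ and $13n\|\widehat b_i'\widehat b_i^\top-b_i'b_i^\top\|_F^2\le\kappa$ for all $i$. Define
$$\Omega:=\Big\{z\ge x/2:\ \sum_iz_i\le6n,\ \sum_iz_i\widehat b_i\widehat b_i^\top\preceq\Lambda_0I\Big\}.$$
By Eq. (8), $\Omega$ contains $x$ and $\bar x$, and $3x/4$ is an interior point. The procedure abandons the trial if $x\notin\Omega$.

**The model inequality.** For $z,z'\in\Omega$, put $d:=z'-z$, $w:=z+z'+1/m$, and $\Phi(z',z):=\sum_id_i^2/w_i$. Then $\sum_iw_i\le13n$ and $\sum_iw_ib_ib_i^\top\preceq C\Lambda_0I$. Cauchy–Schwarz and the choice of tolerance give
$$\|\widehat W(d)-W(d)\|_F^2\le\kappa\Phi(z',z).\tag{9}$$
We claim that, with high probability, all $z,z'\in\Omega$ satisfy
$$\|d\|_v^2\le C\big(\|\widehat W(d)\|_F^2+\kappa\Phi(z',z)\big).\tag{10}$$

For the second choice of $k$, Fact 3.3(b) shows that $G$ and $G'$ shrink no vector in the span of the $e_i$ by more than a factor $2$. Then $\|d\|_v\le4\|W(d)\|_F$, and Eq. (9) gives the claim.

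For the first choice, apply Lemma 4.9 with the scalar $1$ in place of each $b_i$ and with $\Lambda=18n$. For every $w$ as above and every $g$ with $\sum_ig_i^2/w_i\le1$,
$$\Big\|\sum_ig_ie_i\Big\|\le2\Big\|\sum_ig_ib_i\Big\|+C\mathcal L^{5/2}\sqrt{n/k}\le C\mathcal L^{5/2}\sqrt{n/k}.$$
Taking the supremum over $g$ shows that $\sum_iw_ie_ie_i^\top\preceq C\mathcal L^5(n/k)I$. So every such $w$ is light, with $\Lambda=C\mathcal L^5n/k$, for the pairs $(e_i,e_i)$ and for the pairs $(e_i,b_i)$. Apply Lemma 4.9 to the first pairs with $G$. Then condition on $G$ and apply it to the second pairs with $G'$. This gives
$$\|d\|_v\le2\Big\|\sum_id_ie_ib_i^\top\Big\|_F+C\sqrt{\kappa\Phi(z',z)}\le4\|W(d)\|_F+C\sqrt{\kappa\Phi(z',z)}.$$
Together with Eq. (9), this proves Eq. (10).

**The proximal function.** Let $\phi(z):=\sum_i(z_i+1/m)\log(z_i+1/m)$. On $\Omega$,
$$\tfrac12\Phi(z',z)\le D_\phi(z',z)\le C\mathcal L\,\Phi(z',z).$$
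The lower bound comes from the integral formula. For the upper bound, use $D_\phi(z',z)\le\langle\nabla\phi(z')-\nabla\phi(z),d\rangle$ and the inequality $|\log(a'/a)|\le C\mathcal L|a'-a|/(a+a')$ for $a,a'\in[1/m,7n]$. The latter follows by distinguishing whether $a'/a\in[1/2,2]$.

Set $\omega(z):=C(\|\widehat W(z)\|_F^2+\kappa\phi(z))$. Every point of $\Omega$ is at least $v/4$, so by Eq. (2) the left side of Eq. (5) is at most $8\theta^2\|d\|_v^2$. Eq. (10) then gives Eq. (5).

On the segment from $x$ to $v_*$ we have $N(\cdot)\preceq\frac43N(v)$, so $\|\bar d\|_v^2\le CD_f(x,v_*)$. With $w=x+\bar x+1/m$, the $i$th coordinate on this segment is at most $2w_i$. The corresponding entry of $\nabla^2h$ is thus at least $\alpha(2w_i)^{\alpha-1}\ge\alpha/(4w_i)$, so $\Phi(\bar x,x)\le CpD_h(x,v_*)$. Combining these bounds with Eqs. (1), (8), and (9) yields
$$D_\omega(\bar x,x)\le C(1+\kappa p\mathcal L)\bar\Gamma.$$
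Run Lemma 4.2 from $x$ with $\xi=\bar\Gamma/8$ and $T=\lceil C\sqrt{1+\kappa p\mathcal L}\rceil$. Its output has gap at most $\Gamma(\bar x)+\bar\Gamma/4\le3\bar\Gamma/4$. For both choices of $k$ we have $T=O(k)$, so the epoch uses $O(k)$ rounds. □

It remains to reach gap $1/64$ cheaply. Lewis weights for a smaller exponent do this.

**Algorithm 4** SketchedRows

1. Set $p':=CnL$. If $p\le p'$, return the output of Algorithm 3.
2. Set $x:=\text{Entrance}(p',c/n)$ and $\bar\Gamma:=1/64$.
3. While $\bar\Gamma>\Gamma_\epsilon$, update $x$ by Lemma 4.10 and multiply $\bar\Gamma$ by $3/4$. Return $x$.

**Lemma 4.11** (Guarantee for Algorithm 4)**.** *Algorithm 4 uses $O(T_2)$ rounds. With probability at least $1/2$, its output $x$ satisfies $\Gamma(x)\le\Gamma_\epsilon$.*

*Proof.* If $p\le p'$, then $T_1=O(\sqrt p\mathcal L^{3/2})=O(T_2)$ and Lemma 4.7 applies.

Otherwise, let $\alpha'>\alpha$ and $v_*'$ be the parameter and the minimizer for $p'$. Note that $m^\alpha\le m^{\alpha'}\le2$. Write $F_a$ for the potential with parameter $a\ge0$ in place of $\alpha$. For $v\le\mathbf 1$, the value $F_a(v)$ is nonincreasing in $a$. Therefore
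$$\Gamma(v_*')\le F_0(v_*')-F_{\alpha'}(v_*)\le F_0(v_*')-F_{\alpha'}(v_*')\le n(m^{\alpha'}-1+\alpha')\le\frac1{128}.$$
The third step uses $\sum_i(v'_{*,i})^{1+\alpha'}=n$ and its consequence $\sum_iv'_{*,i}\le nm^{\alpha'}$, by Hölder's inequality. The last step uses the choice of $p'$.

Changing the coordinates of $v_*'$ by factors within $e^{\pm c/n}$ increases $F$ by $O(c)$. By Lemma 4.5, step 2 thus gives $\Gamma(x)\le1/64$ in $O(\sqrt nL^2)$ rounds, which is $O(T_2)$ because $p\ge n$. Step 3 has $O(\mathcal L)$ epochs. Lemma 4.10 and a union bound finish the proof. □

### 4.7 Output recovery

The last lemma shows that the test in Algorithm 1 accepts every successful trial and never accepts a wrong answer.

**Lemma 4.12** (Certificate)**.** *Let $x>0$.*

*(a) If $\operatorname{Cert}(x)\le\epsilon^2/(16p^2)$, then $q(x)^{p/2}$ is an $\epsilon$-estimate of $\sigma$.*

*(b) If $\Gamma(x)\le\Gamma_\epsilon$, then $\operatorname{Cert}(x)\le\epsilon^2/(16p^2)$.*

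*Proof.* **Proof of part (a).** The exponents $1+\alpha$ and $p/2$ are conjugate, and $\langle q(x),x\rangle=n$. Convexity of $f$ and Young's inequality give
$$F(v_*)\ge f(x)+n-\langle q(x),v_*\rangle+h(v_*)\ge f(x)+n-\frac2p\sum_iq_i(x)^{p/2}.$$
Thus $\Gamma(x)\le\operatorname{Cert}(x)$. Eq. (3) with $\delta=\epsilon/(2p)$ places $q(x)^{p/2}/\sigma$ in $[e^{-\epsilon/2},e^{\epsilon/2}]\subseteq[1-\epsilon,1+\epsilon]$.

**Proof of part (b).** Let $\delta:=\epsilon^2/(96np^2)$, so that $\Gamma_\epsilon=\delta^2/4$. Eq. (3) gives
$$\frac2p\sum_iq_i(x)^{p/2}\le\frac{2n}pe^{p\delta}\le\frac{2n}p+4n\delta$$
and
$$h(x)=h(v_*)+\Gamma(x)+f(v_*)-f(x)\le n-\frac{2n}p+2n\delta.$$
Adding these yields $\operatorname{Cert}(x)\le6n\delta=\epsilon^2/(16p^2)$. □
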